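# A Short Proof, with a Correction, of the Limit Theorem for Local Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the asymptotic normality of the local sample moments of Müller and Yan. Given the number of observations in the window, a local sample moment is a rescaled average of bounded independent variables, and the limit can be read off its characteristic function. With exact centering, this applies to every order, provided the density is positive and continuous at the point and the expected count in the shrinking window diverges. One Taylor expansion gives the bias when the order has $r$ odd entries and the density has $r+2$ continuous derivatives. For $r=0$ this is the published theorem. For $r=1,2$ the published statement is false in general. We correct its bias constant, show that $r+1$ derivatives do not suffice, and determine the bandwidths for which it holds as printed.

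*AMS subject classifications:* 62G07, 62G20.

*Key words and phrases:* asymptotic bias, characteristic function, conditioning, derivative estimation, local mean, local moment.

## 1. INTRODUCTION

The way in which a sample is spread over a small window carries information about the derivatives of the underlying density. Müller and Yan [6] expressed this information through local moments, the rescaled limits of conditional moments over a shrinking cube. Their main result, Theorem 3.1 of [6], is a normal limit law for the corresponding sample quantities.

The best known example is the local mean, a version of the mean shift of Fukunaga and Hostetler [5]. In two dimensions, let $N$ of the observations lie in the square $S$ with center $\mathbf z$ and side $2\gamma$. Then

$$\hat\mu_{(10)}=\frac1\gamma\cdot\frac1N\sum_{\mathbf X_i\in S}\frac{X_{i1}-z_1}{\gamma}.$$

Once $N$ is given, the summands are independent, identically distributed and bounded by one. If the density is positive and continuous at $\mathbf z$, they are also nearly uniform on $[-1,1]$. Our proof rests on this observation.

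The proof in [6] treats the estimator as a ratio of two random sums. It introduces a triangular array, expands the first two moments of its entries over three parity classes of multiindices, and applies the theorems of Lindeberg and Slutsky. Conditioning on $N$ removes the random denominator and gives the exact formula (5.3) below, so that no central limit theorem has to be invoked. The limiting variance comes from the uniform distribution and needs no expansion. Derivatives enter only through a nonrandom shift, which is computed for all parities at once.

This separation also exposes an error. Let $r$ be the number of odd entries in the order of the moment. The theorem in [6] is stated for $r\le2$ and twice continuously differentiable densities. It is correct for $r=0$. For $r=1,2$ its bias constant is wrong and its smoothness assumption is too weak, so it cannot be proved as printed. We prove the printed statement for every order and bandwidth sequence for which it is true. We also prove the corrected statement, with the published rate and variance, for every order under $r+2$ continuous derivatives.

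The tools are known. Representing the data in a small set as an independent sample of binomial size is standard for truncated and local empirical processes; compare Falk and Reiss [4] and Einmahl and Mason [3]. Characteristic functions of sums with a random number of terms were used by Robbins [7]. The parity argument that identifies local moments of arbitrary order appears in Bruynooghe and Wynn [2, Theorem 2] and in Strähl, Ziegel and Dümbgen [8, Section 2.2], and we carry it one term further. The asymptotic theory of [8] concerns other estimators, but third derivatives already appear there in the bias of a related gradient estimator. We know of no earlier correction or second proof of the theorem in [6].

Section 2 deals with the population quantities and Section 3 with the limit theorem. Some consequences are drawn in Section 4. All proofs are in Section 5, where Sections 5.1 and 5.2 make up the complete proof of the limit theorem.

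## 2. LOCAL MOMENTS

Let $\mathbf X$ have density $f$ on $\mathbb R^p$. Fix $\mathbf z$ and put $S=\mathbf z+[-\gamma,\gamma]^p$. We use standard multiindex notation, with unit vectors $\mathbf e_j$ and Laplacian $\Delta=\sum_jD^{2\mathbf e_j}$. When no argument is shown, $f$ and its derivatives are evaluated at $\mathbf z$. For an integer $s\ge0$, consider the condition

**(A$_s$)** $f(\mathbf z)>0$, and $f$ is $s$ times continuously differentiable at $\mathbf z$.

Thus (A$_0$) asks only for positivity and continuity at $\mathbf z$, and (A$_2$) is the assumption made in [6].

Given a multiindex $\alpha$, let $\varepsilon\in\{0,1\}^p$ indicate its odd entries, and set $r=|\varepsilon|$ and $\alpha^+=\alpha+\varepsilon$. The normalized moment over the window and the local moment are

$$\mu_{\alpha,\gamma}=\gamma^{-|\alpha^+|}E\{(\mathbf X-\mathbf z)^\alpha\mid\mathbf X\in S\},\qquad \mu_\alpha=\lim_{\gamma\to0}\mu_{\alpha,\gamma}. \tag{2.1}$$

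Let $\mathbf U$ be uniform on $[-1,1]^p$ and write $c(\kappa)=E\,\mathbf U^\kappa$. This equals $\prod_j(\kappa_j+1)^{-1}$ if all $\kappa_j$ are even, and $0$ otherwise.

**THEOREM 2.1.** *Under* (A$_r$), *the local moment exists and $\mu_\alpha=c(\alpha^+)D^\varepsilon f/f$. Under* (A$_{r+1}$), *$\mu_{\alpha,\gamma}=\mu_\alpha+o(\gamma)$. Under* (A$_{r+2}$), *$\mu_{\alpha,\gamma}=\mu_\alpha+\gamma^2b_\alpha+o(\gamma^2)$, where*

$$b_\alpha=\frac{c(\alpha^+)}{f}\left\{\sum_{j=1}^pw_jD^{\varepsilon+2\mathbf e_j}f-\frac{D^\varepsilon f\,\Delta f}{6f}\right\},\qquad w_j=\frac{\alpha_j^++1}{(\alpha_j^++3)\,(\varepsilon_j+2)!}. \tag{2.2}$$

If $r=0$, then $w_j-\frac16=\alpha_j/\{3(\alpha_j+3)\}$, and $b_\alpha$ reduces to

$$\beta_\alpha=\frac1{3f}\prod_{j=1}^p(\alpha_j+1)^{-1}\sum_{j=1}^p\frac{\alpha_j}{\alpha_j+3}D^{2\mathbf e_j}f. \tag{2.3}$$

This is the bias constant that [6] uses for all $r\le2$.

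## 3. LOCAL SAMPLE MOMENTS

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$, let $\gamma=\gamma_n$, and let $N$ be the number of observations in $S$. The local sample moment is

$$\hat\mu_\alpha=\frac1{\gamma^{|\alpha^+|}N}\sum_{\mathbf X_i\in S}(\mathbf X_i-\mathbf z)^\alpha, \tag{3.1}$$

with an arbitrary value when $N=0$. The rate and variance in [6] can be written as

$$a_n=(n\gamma^{2r+p})^{1/2},\qquad v_\alpha=\frac{\operatorname{Var}\mathbf U^\alpha}{2^pf}=\frac{c(2\alpha)-c(\alpha)^2}{2^pf}.$$

**THEOREM 3.1.** *Let $\alpha$ be any multiindex, and let $\gamma\to0$ and $n\gamma^p\to\infty$.*

(i) *Under* (A$_0$),

$$a_n(\hat\mu_\alpha-\mu_{\alpha,\gamma})\xrightarrow{\mathscr D}\mathscr N(0,v_\alpha). \tag{3.2}$$

(ii) *Under* (A$_{r+2}$), *if $n\gamma^{2r+p+4}\to\lambda^2$ for some $\lambda\ge0$, then*

$$a_n(\hat\mu_\alpha-\mu_\alpha)\xrightarrow{\mathscr D}\mathscr N(\lambda b_\alpha,v_\alpha). \tag{3.3}$$

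(iii) *Under* (A$_{r+1}$), *if $n\gamma^{2r+p+2}$ is bounded, then $a_n(\hat\mu_\alpha-\mu_\alpha)\xrightarrow{\mathscr D}\mathscr N(0,v_\alpha)$.*

For comparison, Theorem 3.1 of [6] assumes $r\le2$, condition (A$_2$), the existence of $\mu_{2\alpha}$ (which is automatic by Theorem 2.1), and

$$\gamma\to0,\qquad n\gamma^{2r+p}\to\infty,\qquad n\gamma^{2r+p+4}\to\lambda^2. \tag{3.4}$$

Its conclusion is

$$a_n(\hat\mu_\alpha-\mu_\alpha)\xrightarrow{\mathscr D}\mathscr N(\lambda\beta_\alpha,v_\alpha). \tag{3.5}$$

These assumptions imply those of part (i), and for $r=0$ part (ii) gives exactly (3.5). The next result shows that our changes for $r=1,2$ are forced.

**THEOREM 3.2.** *Fix $\alpha$ with $r\le2$ and a bandwidth sequence satisfying* (3.4).

(i) *The limit* (3.5) *holds for every density satisfying* (A$_2$) *if and only if $n\gamma^{p+4}$ is bounded. This is always the case for $r=0$ and never the case for $r=2$.*

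(ii) *Let $r\in\{1,2\}$ and $\lambda>0$. Then* (3.5) *fails for the standard normal density at $\mathbf z=\mathbf 0$. Moreover, for some density satisfying* (A$_{r+1}$), *the sequence $a_n(\hat\mu_\alpha-\mu_\alpha)$ is not tight.*

The discrepancy arises in Eq. (5.10) of [6], where an expansion valid for $r=0$ is also applied to $r=1,2$.

## 4. APPLICATIONS OF THE LIMIT THEOREM

### 4.1. *Consistency*

Under (A$_r$), if $\gamma\to0$ and $a_n\to\infty$, then (3.2) and Theorem 2.1 give $\hat\mu_\alpha\to\mu_\alpha$ in probability. In particular, the consistency result in Corollary 3.1 of [6] is valid as stated.

### 4.2. *Bias and Choice of Window*

Assume (A$_{r+2}$) and $b_\alpha\ne0$. The asymptotic mean squared error associated with (3.3) is $\gamma^4b_\alpha^2+v_\alpha/(n\gamma^{2r+p})$, with minimizer

$$\gamma^*=\left\{\frac{(2r+p)\,v_\alpha}{4b_\alpha^2\,n}\right\}^{1/(2r+p+4)}.$$

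The order in $n$ agrees with [6], but for $r\ge1$ the constant changes. For the local mean in the plane, writing $f^{(jk)}=D^{(j,k)}f$, formula (2.2) gives

$$b_{(10)}=\frac{f^{(30)}}{30f}+\frac{f^{(12)}}{18f}-\frac{f^{(10)}\Delta f}{18f^2}$$

in place of $\beta_{(10)}=f^{(20)}/(24f)$.

## 5. PROOFS AND AUXILIARY RESULTS

Put $I_\kappa=E\{\mathbf U^\kappa f(\mathbf z+\gamma\mathbf U)\}$. The substitution $\mathbf x=\mathbf z+\gamma\mathbf u$ gives

$$P(\mathbf X\in S)=(2\gamma)^pI_0,\qquad E\left\{\Big(\frac{\mathbf X-\mathbf z}{\gamma}\Big)^\kappa\,\Big|\,\mathbf X\in S\right\}=\frac{I_\kappa}{I_0}. \tag{5.1}$$

In particular, $\mu_{\alpha,\gamma}=\gamma^{-r}I_\alpha/I_0$.

### 5.1. *Proof of Theorem* 2.1

Under (A$_s$), Taylor's formula yields

$$I_\alpha=\sum_{|\kappa|\le s}\gamma^{|\kappa|}\,c(\alpha+\kappa)\,\frac{D^\kappa f}{\kappa!}+o(\gamma^s). \tag{5.2}$$

A term vanishes unless $\kappa\equiv\varepsilon\pmod2$. For $s=r+2$, this leaves only $\kappa=\varepsilon$ and $\kappa=\varepsilon+2\mathbf e_j$, $1\le j\le p$. Hence

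$$\gamma^{-r}I_\alpha=c(\alpha^+)\Big\{D^\varepsilon f+\gamma^2\sum_jw_jD^{\varepsilon+2\mathbf e_j}f\Big\}+o(\gamma^2),\qquad I_0=f+\frac{\gamma^2}6\Delta f+o(\gamma^2),$$

the second formula being the case $\alpha=0$ of the first. For $s=r$ or $s=r+1$, the same formulas hold without the $\gamma^2$ terms and with remainders $o(\gamma^{s-r})$. Division gives all three assertions. ∎

### 5.2. *Proof of Theorem* 3.1

Put $m=n\gamma^p$ and $d=2^pf(\mathbf z)$. By continuity, $I_\kappa\to c(\kappa)f(\mathbf z)$ for every $\kappa$. The count $N$ is binomial with mean $2^pmI_0$, and its variance is at most its mean. Since $m\to\infty$, Chebyshev's inequality gives $N/m\to d$ in probability.

Let $Y$ have the law of $\{(\mathbf X-\mathbf z)/\gamma\}^\alpha$ given $\mathbf X\in S$. By (5.1), $EY=\gamma^r\mu_{\alpha,\gamma}$ and $\sigma_n^2=\operatorname{Var}Y\to\operatorname{Var}\mathbf U^\alpha=d\,v_\alpha$. Since $|Y|\le1$, the characteristic function $\varphi_n$ of $Y-EY$ satisfies, uniformly in $n$ as $u\to0$,

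$$\varphi_n(u)=1-\tfrac12\sigma_n^2u^2+O(|u|^3)=\exp\{-\tfrac12\sigma_n^2u^2+O(|u|^3)\}.$$

Given which observations fall into $S$, these observations are independent, each with the law of $\mathbf X$ given $\mathbf X\in S$. So, given $N\ge1$, $\gamma^r\hat\mu_\alpha$ is distributed as the average of $N$ independent copies of $Y$. The left side of (3.2) is $T_n=\sqrt m\,(\gamma^r\hat\mu_\alpha-EY)$, and therefore

$$E(e^{itT_n}\mid N)=\varphi_n\big(t\sqrt m/N\big)^N,\qquad N\ge1. \tag{5.3}$$

Fix $t$. On the event $N\ge dm/2$, whose probability tends to one, the right side equals

$$\exp\Big\{-\frac{t^2\sigma_n^2}2\,\frac mN+O(m^{-1/2})\Big\}.$$

Thus $E(e^{itT_n}\mid N)\to e^{-t^2v_\alpha/2}$ in probability, and bounded convergence gives $Ee^{itT_n}\to e^{-t^2v_\alpha/2}$. This proves (i), because convergence in distribution is equivalent to pointwise convergence of the characteristic functions to that of the limit [1, Theorem 26.3].

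Centering at $\mu_\alpha$ adds the number $a_n(\mu_{\alpha,\gamma}-\mu_\alpha)$ to $T_n$. By Theorem 2.1, this number is $a_n\gamma^2\{b_\alpha+o(1)\}\to\lambda b_\alpha$ in (ii), and $o(a_n\gamma)\to0$ in (iii). ∎

### 5.3. *Proof of Theorem* 3.2

The following lemma is needed only for the counterexamples.

**LEMMA 5.1.** *Let $1\le r\le s$, $\gamma\to0$ and $n\gamma^p\to\infty$, and suppose that $n\gamma^{p+2s}$ is unbounded. Then there is a density satisfying* (A$_s$) *for which $a_n(\hat\mu_\alpha-\mu_\alpha)$ is not tight.*

*Proof.* Take $\mathbf z=\mathbf 0$. Choose $n_1<n_2<\cdots$ so that $h_k=\gamma_{n_k}$ satisfies

$$h_1\le1,\qquad h_{k+1}\le h_k/2,\qquad n_kh_k^{p+2s}\ge k^4.$$

Let $\psi\ge0$ be a smooth nonzero function with compact support in $(\frac12,1)^p$, and put

$$g(\mathbf x)=\sum_{k\ge1}k^{-1}h_k^s\,\psi(\mathbf x/h_k).$$

The summands have disjoint supports, which accumulate only at $\mathbf 0$, and $\|\mathbf x\|\ge h_k/2$ on the $k$th support. Hence $D^\kappa g(\mathbf x)=o(\|\mathbf x\|^{s-|\kappa|})$ as $\mathbf x\to\mathbf 0$, for $|\kappa|\le s$. By induction on $|\kappa|$, these derivatives also exist at $\mathbf 0$, vanish there, and are continuous.

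Let $f=C(1+g)$ on $[-1,1]^p$ and $f=0$ elsewhere, where $C$ is the normalizing constant. Then (A$_s$) holds, $I_0\to C$, and $\mu_\alpha=0$ by Theorem 2.1. Since $c(\alpha)=0$ and $\mathbf x^\alpha\ge0$ wherever $g(\mathbf x)>0$, keeping only the $k$th summand gives

$$I_\alpha\ge Ck^{-1}h_k^s\,\delta\quad\text{at }\gamma=h_k,\qquad\text{where }\delta=E\{\mathbf U^\alpha\psi(\mathbf U)\}>0.$$

Along $n=n_k$, therefore,

$$a_n(\mu_{\alpha,\gamma}-\mu_\alpha)=(n\gamma^p)^{1/2}I_\alpha/I_0\ge k\,\delta\,C/I_0\to\infty.$$

Together with (3.2), this excludes tightness. ∎

For part (i) of the theorem, suppose first that $n\gamma^{p+4}$ is bounded. Then (3.4) rules out $r=2$. If $r=0$, then (3.5) is Theorem 3.1(ii), since $b_\alpha=\beta_\alpha$. If $r=1$, then $\lambda=0$, and (3.5) is Theorem 3.1(iii). Conversely, if $n\gamma^{p+4}$ is unbounded, then (3.4) forces $r\ge1$, and Lemma 5.1 with $s=2$ provides a counterexample.

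For part (ii), let $f$ be the standard normal density and $\mathbf z=\mathbf 0$. Reflecting a coordinate in which $\alpha$ is odd shows that $\mu_{\alpha,\gamma}=\mu_\alpha=0$. By (3.2), the limit law of $a_n(\hat\mu_\alpha-\mu_\alpha)$ has mean zero. However, $D^{2\mathbf e_j}f(\mathbf 0)=-f(\mathbf 0)$ for all $j$, so (2.3) gives $\lambda\beta_\alpha<0$, and (3.5) fails. Finally, $n\gamma^{p+2r+2}\sim\lambda^2\gamma^{-2}\to\infty$, so Lemma 5.1 applies with $s=r+1$. ∎
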